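# Convex Hull Membership in Every Dimension: An Asymptotically Optimal Algorithm with Near-Optimal Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convex hull membership (CHM) problem, a learner samples $K$ distributions and must decide, with error probability at most $\delta$, whether a given point lies in the convex hull of their means. Qiao and Tewari solved the one-dimensional problem as $\delta\to0$ and left higher dimensions open. For Gaussian arms in any dimension $d$, we characterize the characteristic time $T^*$ and show that the expression they proposed can be too small by an unbounded factor. We then give an algorithm whose expected stopping time, at every confidence level, is
$$(1+\varepsilon)\,T^*\ln(1/\delta)+\widetilde O\big(\varepsilon^{-4}(\kappa T^*+K)\big).$$
Here $\kappa=K$ if the point is inside the hull and $\kappa=d$ if it is outside. The leading constant is optimal, and both values of $\kappa$ are optimal up to logarithmic factors. We also determine, up to constants, the worst-case loss of an allocation supported on $s$ arms. Two arms suffice on the line, whereas exponentially many can be needed in dimension $d$.

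## 1 Introduction

In a multi-armed bandit model, a learner repeatedly chooses one of $K$ unknown distributions and observes a sample from it. In pure exploration with fixed confidence, the aim is to answer a question about the distributions with error probability at most $\delta$, using few samples. Every instance has a characteristic time $T^*$, and about $T^*\ln(1/\delta)$ samples are necessary [6, 7].

This paper concerns the question of whether a point $\gamma\in\mathbb R^d$ lies in the convex hull of the means. The instance is *feasible* if it does and *infeasible* otherwise. The question arises in deciding whether several data sources can be mixed into a representative data set [2], and in testing Pareto stationarity from noisy gradients [1]. Both applications are naturally multidimensional.

Qiao and Tewari [1] computed $T^*$ for $d=1$. They introduced Thompson-CHM, whose stopping time satisfies $\limsup_{\delta\to0}\tau/\ln(1/\delta)\le T^*$ almost surely. For $d\ge2$ they stated a lower bound whose feasible part involves unspecified functions. They conjectured that the one-dimensional picture persists and asked for a complete solution.

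A limit as $\delta\to0$ is only part of such a solution, because the learner must also pay to find a good allocation. The direct method estimates every mean to Euclidean accuracy about $1/\sqrt{T^*}$, at a cost of order $KdT^*$. This exceeds the leading term unless $\ln(1/\delta)\gtrsim Kd$. We remove the factor $d$ on feasible instances and the factor $K$ on infeasible ones, and we show that the remaining factors are necessary.

The main difficulty is the feasible case. The budget is too small to estimate each mean as a vector, yet the relevant arms must be found by examining directions that depend on the data. We use a multiplicative-weights race in which each arm holds a private batch of samples. A batch has no influence on the chosen directions until it is discarded. It can therefore be reused at a cost that does not depend on $d$.

Our contributions are the following.

- We characterize $T^*$ and the optimal allocations in every dimension (Theorem 1). We also show that $T^*\ln(1/\delta)$ cannot be matched on all instances until $\ln(1/\delta)$ reaches order $K$ in the feasible case and order $d$ in the infeasible case (Theorem 2).
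- Our main result is an algorithm, Race-CHM, that is asymptotically optimal in expectation in every dimension. It matches the lower bound as soon as $\ln(1/\delta)$ exceeds these two thresholds by logarithmic factors (Theorem 6).
- We show that restricting a feasible allocation to $s\ge 8d^3$ arms costs a factor $\Theta(1+d/\ln s)$ in the worst case (Theorem 7). For fixed $d\ge2$ and $\delta$, a factor of order $K$ is also unavoidable against a competitor that knows the means only up to their order (Proposition 8).

## 2 Related Work

**Convex hull membership and threshold tests.** Niss, Sun and Tewari [2] introduced the stochastic problem and proved bounds for Bernoulli arms. The closest work to ours is [1], which builds on Murphy Sampling [3]. Gangrade et al. [4] test the feasibility of linear programs from bandit feedback, with bounds in terms of a margin. They prove that searching among $K$ arms costs a factor $K$, and they note that [1] gives only an asymptotic lower bound for $d\ge2$. Theorem 2(a) adapts their observation to CHM. Li and Cheung [5] give nearly tight non-asymptotic bounds for finding a scalar arm above a threshold.

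**General pure exploration.** Track-and-Stop and its descendants [7, 8, 9] are asymptotically optimal for broad classes of problems with scalar arms, and finite-confidence analyses appear in [9, 10]. One expects these methods to give first-order optimality for vector arms too, so the main new content of Theorem 6 is its second term. Chen et al. [11] treat general problems with scalar Gaussian arms. They lose a constant factor in the leading term and have an overhead of $T^*$ times a polynomial in $K$, up to logarithms. Separating exploration from verification, as we do, follows [11, 12].

**Techniques.** Multiplicative weights with variable step lengths come from Garg and Könemann [13]. Reusing a sample until it triggers an event is in the spirit of the reusable holdout [14]. Halving a regularization parameter is used in spectral sparsification [15], and phased experimental design is used in linear bandits [16]. Theorem 2(b) uses the classical second-moment method for signal detection [17]. The blockwise net in Theorem 7 is a standard device from the approximation of radii; see [18].

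## 3 Problem Setup and Formulation

Translate so that $\gamma=0$. A pull of arm $a\in[K]$ returns an independent sample from $N(\mu_a,I_d)$. Let $M$ be the $d\times K$ matrix with columns $\mu_1,\dots,\mu_K$. A strategy consists of a sampling rule, a stopping time $\tau$ and a final answer.

**Definition (feasibility).** The instance $\boldsymbol\mu$ is feasible if $0\in\mathrm{Conv}(\mu_1,\dots,\mu_K)$, and infeasible otherwise. The set of instances with the opposite answer is $\mathrm{Alt}(\boldsymbol\mu)$.

**Definition ($\delta$-correctness).** A strategy is $\delta$-correct if, on every instance, the probability that it stops with the wrong answer is at most $\delta$.

**Definition (valid design).** A design is a vector $n\in\mathbb R_+^K$, with total $|n|=\sum_an_a$. It is valid for $\boldsymbol\mu$ if
$$\sum_a n_a\,\frac{\|\mu_a-\lambda_a\|^2}{2}\ge1\qquad\text{for all }\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu).$$
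The characteristic time $T^*=T^*(\boldsymbol\mu)$ is the least total of a valid design, or $\infty$ if there is none.

By homogeneity this is the characteristic time of [7]. The optimal sampling proportions are $n/|n|$ for a minimizing $n$.

Throughout, $\delta\le1/100$ and $L=\ln(1/\delta)$. For larger $\delta$ one can run the algorithm at $\delta=1/100$. Vector norms are Euclidean, matrix norms are operator norms, and $x_+=\max(x,0)$. The letters $c,C,C_0$ and the notation $O(\cdot)$ refer to absolute constants. Let $\mathcal P$ be the set of $p\in\mathbb R_+^K$ with at most $d+1$ nonzero entries, and put
$$F_n(u)=\Big(\sum_an_a\langle u,\mu_a\rangle_+^2\Big)^{1/2},\qquad D_n(p)=\Big(2\sum_a\frac{p_a^2}{n_a}\Big)^{1/2}.$$
The symbols $\hat F_n$ and $\hat M$ denote the same objects computed from empirical means.

## 4 A General Lower Bound

We first describe the valid designs. All deferred proofs are in the appendix.

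**Theorem 1.** *Every $\delta$-correct strategy satisfies $\mathbb E_{\boldsymbol\mu}[\tau]\ge T^*(\boldsymbol\mu)\,\mathrm{kl}(\delta,1-\delta)$, where $\mathrm{kl}$ is the binary relative entropy. If $\boldsymbol\mu$ is feasible, a design $n$ is valid exactly when*
$$F_n(u)\ge\sqrt2\quad\text{for all unit vectors }u.\tag{F}$$
*If $\boldsymbol\mu$ is infeasible, it is valid exactly when all $n_a>0$ and*
$$\|Mp\|\ge D_n(p)\quad\text{for all }p\in\mathcal P.\tag{I}$$
*Condition (F) implies that $\boldsymbol\mu$ is feasible and $K>d$. Condition (I) implies that $\boldsymbol\mu$ is infeasible. Finally, $T^*<\infty$ exactly when $0$ is not on the boundary of the hull.*

Consider an infeasible instance. Taking $p$ to be a coordinate vector in (I) gives $n_a\ge2/\|\mu_a\|^2$. When all these inequalities are equalities,
$$\|Mp\|^2-D_n(p)^2=\sum_{a\ne b}p_ap_b\langle\mu_a,\mu_b\rangle .$$
Hence $T^*\ge\sum_a2/\|\mu_a\|^2$, with equality if and only if all the inner products are nonnegative.

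For $d=1$ equality always holds, and (F) gives $T^*=2/(\min_a\mu_a)^2+2/(\max_a\mu_a)^2$ on feasible instances. These are the formulas of [1] for Gaussian arms.

Section 6.2 of [1] proposes $\sum_a2/\|\mu_a\|^2$ as the infeasible characteristic time for $d\ge2$ as well. It is a correct lower bound, but in general it cannot be attained. For $\mu_1=(t,1)$ and $\mu_2=(t,-1)$ with $t>0$, the sum is less than $4$, while (I) with $p=(1,1)$ gives $T^*\ge2/t^2$.

The next result limits the range of $\delta$ in which Theorem 1 can be matched.

**Theorem 2.** *Fix a $\delta$-correct strategy and a number $T\ge K$.*

*(a) If $K\ge d+2$, there is a feasible instance with $T\le T^*\le5T$ and $\mathbb E[\tau]\ge(K-d-1)\,T^*/80$.*

*(b) If $d\ge2$, there is an infeasible instance with $T\le T^*\le2T$ and $\mathbb E[\tau]\ge\sqrt{(d-1)L}\;T^*/8$.*

So a guarantee $\mathbb E[\tau]=O(T^*L)$ on these instances requires $L=\Omega(K)$ in the feasible case when $K\ge2d+2$. It requires $L=\Omega(d)$ in the infeasible case.

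## 5 Algorithm

Race-CHM takes a parameter $\varepsilon\in(0,1/10]$ and runs in stages $j=1,2,\dots$. Let $Z=K+d+L+1/\varepsilon$. Stage $j$ uses
$$B=2^j,\qquad \zeta=(ZB)^{-4},\qquad h=110\ln(ZB).$$
In each stage, two pilot procedures try to produce a *proposal*. A proposal consists of an answer and a design with positive entries. It is then tested on fresh data.

### 5.1 Stopping rule

Given a proposal with design $n$, let $\kappa=K$ if the proposed answer is "feasible" and $\kappa=d$ otherwise. Set
$$\beta=(1+4\varepsilon)L+2\kappa h/\varepsilon^2,$$
and draw $\lceil\beta n_a\rceil$ fresh samples from each arm $a$. Using only these samples:

- accept a proposal "feasible" if $\hat F_n(u)\ge(1-\varepsilon)\sqrt2$ for all unit vectors $u$;
- accept a proposal "infeasible" if $\|\hat Mp\|\ge(1-\varepsilon)D_n(p)$ for all $p\in\mathcal P$.

**Lemma 3.** *Conditionally on the past, a proposal with the wrong answer is accepted in stage $j$ with probability at most $\delta e^{-j}$. A proposal with the right answer and a valid design is accepted with probability at least $1-\zeta$.*

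### 5.2 Sampling rule

Each pilot starts with no data and has a budget of $B$ samples. It halts without a proposal if its next request would exceed the budget. Ties in optimization problems are broken by a fixed measurable rule.

**The feasible pilot.** This pilot keeps a *shared* sample from each arm, of size $N_a$, from which $\hat F$ is computed. It also draws *private* batches, which never enter the shared samples. Let $m=\lceil\varepsilon^{-2}\ln(2K)\rceil$.

> **Race($\eta$).** Set $x_a=0$ for all $a$. Give each arm a fresh private batch of $\lceil h/\eta^2\rceil$ samples, with mean $y_a$. Repeat the following round while $\max_ax_a<m$.
>
> 1. Let $w$ be the probability vector with $w_a\propto e^{\varepsilon\lfloor x_a\rfloor}$.
> 2. Enlarge the shared samples as needed so that $N_a\ge2h(1+dw_a)/\eta^2$ for all $a$.
> 3. Find a unit vector $u$ minimizing $\hat F_w(u)$, and record the pair $(w,\hat F_w(u))$.
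> 4. Let $s_a=\langle u,y_a\rangle_+^2$. If all $s_a$ are zero, end the race. Otherwise let every $x_a$ grow at speed $s_a$ until some arm reaches its next integer. Each arm that does so replaces its private batch by a fresh one.
>
> Return a recorded pair $(w,\hat v)$ with the largest $\hat v$.

The pilot runs Race($\eta$) for $\eta=1,\frac12,\frac14,\dots$ until $\hat v\ge\eta/\varepsilon$. It then proposes "feasible" with the design $n=2w/((1-\varepsilon)\hat v)^2$.

Step 2 charges the factor $d$ to an arm only in proportion to its weight. The proof shows that the largest weights ever held by the arms sum to $O(\varepsilon^{-1}\ln(2K))$. So $d$ is added to $K$ in the cost, instead of multiplying it.

**Lemma 4.** *With probability at least $1-2\zeta$, both of the following hold.*

*(i) Any proposal of the feasible pilot satisfies (F) and has $|n|\le(1+C_0\varepsilon)T^*$.*

*(ii) If $\boldsymbol\mu$ is feasible and $B\ge C_0\varepsilon^{-4}h^2(KT^*+K)$, the pilot makes a proposal.*

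**The infeasible pilot.** This pilot solves a regularized version of (I). The design at one level of regularization supplies enough data to compute the design at the next.

> Start with $r=\sqrt{12dh}/\varepsilon$ and $n_a=2/r^2$ for all $a$. Repeat the following round.
>
> 1. Enlarge the samples as needed so that $N_a\ge6dh\,n_a/\varepsilon^2$ for all $a$.
> 2. Replace $r$ by $r/2$.
> 3. Replace $n$ by a design of least total satisfying $(1+\varepsilon)D_n(p)\le\|\hat Mp\|+r\|p\|$ for all $p\in\mathcal P$.
> 4. If $r^2|n|\le2\varepsilon^2$, halt and propose "infeasible" with the design $n/(1-\varepsilon)^2$.

**Lemma 5.** *With probability at least $1-\zeta$, both of the following hold.*

*(i) Any proposal of the infeasible pilot satisfies (I) and has total at most $(1+C_0\varepsilon)T^*$.*

*(ii) If $\boldsymbol\mu$ is infeasible and $B\ge C_0\varepsilon^{-2}h^2(dT^*+K)$, the pilot makes a proposal.*

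The two pilots receive equal budgets. The learner therefore need not know which case holds.

> **Algorithm 1 (Race-CHM).** For $j=1,2,\dots$:
>
> 1. Run each pilot with budget $B=2^j$.
> 2. Discard any proposal whose design has total greater than $B$.
> 3. If a proposal remains, test one of them by the rule of Section 5.1. If it is accepted, stop and return its answer.

**Theorem 6 (main result).** *Race-CHM is $\delta$-correct. Let $\boldsymbol\mu$ be any instance with $T^*<\infty$. Put $\kappa=K$ if it is feasible and $\kappa=d$ if it is infeasible, and let $\ell=\ln(K+d+L+1/\varepsilon+T^*)$. Then*
$$\mathbb E_{\boldsymbol\mu}[\tau]\le(1+C\varepsilon)\,T^*\ln(1/\delta)+C\varepsilon^{-4}\ell^2\,(\kappa T^*+K).$$
*In particular, the choice $\varepsilon=\min(1/10,L^{-1/5})$ gives $\lim_{\delta\to0}\mathbb E_{\boldsymbol\mu}[\tau]/\ln(1/\delta)=T^*(\boldsymbol\mu)$.*

The theorem needs no bound on the means, and no uniqueness of vertices or of optimal allocations.

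When $T^*\ge K$, it gives $\mathbb E[\tau]\le(1+O(\varepsilon))T^*L$ as soon as $L\ge\varepsilon^{-5}\ell^2\kappa$. Theorem 2 with $T=K$ shows, for $K\ge2d+2$, that no strategy stays within a constant factor of $T^*L$ when $L=o(\kappa)$. For fixed $\varepsilon$, the threshold is thus determined in both cases up to the factor $\ell^2$.

## 6 Extensions

### 6.1 Sub-Gaussian arms

Call a random vector $\xi$ sub-Gaussian if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. The proofs of Lemmas 3–5 use only independence and this property of the noise. Hence $\delta$-correctness and the upper bound of Theorem 6 hold for all such arms, with $T^*$ defined as in Section 3. After rescaling, this covers bounded observations such as the multinomial arms of [2]. The lower bounds concern Gaussian arms.

### 6.2 The number of arms in a good allocation

On the line, an optimal feasible allocation uses two arms [1]. In every dimension, convexity of $x\mapsto\langle u,x\rangle_+^2$ shows that some optimal feasible design uses only vertices of the hull, in agreement with [1]. The number of vertices needed can be very large. Let $T_s^*$ be the least total of a valid design with at most $s$ nonzero entries.

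**Theorem 7.** *Let $d\ge2$ and $s\ge8d^3$. Taking the supremum over all $K$ and all feasible instances with $T^*<\infty$,*
$$c\Big(1+\frac d{\ln s}\Big)\le\sup_{\boldsymbol\mu}\frac{T_s^*(\boldsymbol\mu)}{T^*(\boldsymbol\mu)}\le C\Big(1+\frac d{\ln s}\Big).$$

In particular, an allocation within a fixed constant factor of optimal may need $e^{\Omega(d)}$ arms.

### 6.3 Comparison with strategies tailored to the instance

For scalar arms, the search cost in Theorem 2(a) is paid even by a strategy that knows the means up to their order. One might hope to refine Theorem 6 so that it matches the best such strategy on each instance. For $d\ge2$ this is impossible.

**Proposition 8.** *If $d\ge2$, the instance in Theorem 2(a) can be chosen so that another $\delta$-correct strategy has expected stopping time at most $C(L+d)T^*$ on every reordering of its arms.*

For fixed $d\ge2$ and $\delta$, every strategy therefore loses a factor $\Omega(K)$ against this benchmark on some instance.

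## 7 Discussion and conclusion

For Gaussian CHM in any dimension, we have characterized the optimal asymptotic constant and attained it in expectation. We have also found, up to logarithms, the confidence level from which it can be attained.

Three limitations remain.

- The one-dimensional results of [1] cover one-parameter exponential families. Our constant is proved optimal only for Gaussian arms.
- The results concern sample complexity. The pilots and the stopping rule solve nonconvex problems over $u$ and $p$, and we do not claim a running time polynomial in $d$.
- On infeasible instances with $L\ll d$, our bounds on the worst-case value of $\mathbb E[\tau]/T^*$ are $\Omega(\sqrt{dL})$ and $\widetilde O(d)$. They meet at the threshold but not below it. We have also not optimized the powers of $\varepsilon$ and $\ell$.

## A Appendix and Proofs

### A.1 Proofs of the lower bounds

We use the standard change of measure [19, Lemma 1]. Run a strategy up to a bounded stopping time, and let $N_a$ count the pulls of arm $a$. The relative entropy between the laws of the history under $\boldsymbol\mu$ and $\boldsymbol\lambda$ is
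$$\sum_a\mathbb E_{\boldsymbol\mu}[N_a]\,\|\mu_a-\lambda_a\|^2/2.$$
This is at least $\mathrm{kl}(\mathbb P_{\boldsymbol\mu}(E),\mathbb P_{\boldsymbol\lambda}(E))$ for every event $E$ determined by that history.

#### A.1.1 Proof of Theorem 1

Assume $\mathbb E_{\boldsymbol\mu}[\tau]<\infty$. Apply the change of measure at time $\min(\tau,t)$ to the event that the strategy has stopped with the answer of $\boldsymbol\mu$, and let $t\to\infty$. This shows that $n_a=\mathbb E_{\boldsymbol\mu}[N_a(\tau)]/\mathrm{kl}(\delta,1-\delta)$ is a valid design, which proves the lower bound.

*Feasible case.* An instance $\boldsymbol\lambda$ is infeasible exactly when some unit vector $u$ has $\langle u,\lambda_a\rangle<0$ for all $a$. For fixed $u$, the infimum of $\sum_an_a\|\mu_a-\lambda_a\|^2$ under these constraints is $F_n(u)^2$. This gives (F).

*Infeasible case.* If $n_a=0$, then $\mu_a$ can be moved to $0$ at no cost, so $n$ is not valid. Suppose all $n_a>0$. An instance $\boldsymbol\lambda$ is feasible exactly when $\sum_ap_a\lambda_a=0$ for some nonzero $p\ge0$. For fixed $p$, Cauchy–Schwarz gives
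$$\sum_an_a\|\mu_a-\lambda_a\|^2\ge\frac{\|Mp\|^2}{\sum_ap_a^2/n_a},$$
with equality when $\mu_a-\lambda_a$ is a suitable common multiple of $(p_a/n_a)Mp$. So validity means that $\|Mp\|\ge D_n(p)$ for all $p\ge0$.

It suffices to check this on $\mathcal P$. Given $p$, the convex function $D_n$ attains its maximum over the polytope
$$\{p'\ge0:\ Mp'=Mp,\ \textstyle\sum_a p'_a=\sum_a p_a\}$$
at a vertex, and every vertex has at most $d+1$ nonzero entries.

*Remaining claims.* Under (F), no closed half-space with $0$ on its boundary contains all the means. So $0$ is interior to the hull, and $K>d$. Under (I), no nonzero $p\in\mathcal P$ has $Mp=0$, so $\boldsymbol\mu$ is infeasible by Carathéodory's theorem.

If $0$ is on the boundary of the hull, (F) fails for every design. Otherwise let $\Delta>0$ be the distance from $0$ to that boundary. In the feasible case, $\max_a\langle u,\mu_a\rangle\ge\Delta$ for all unit vectors $u$. In the infeasible case, $\|Mp\|\ge\Delta\sum_ap_a\ge\Delta\|p\|$ for all $p\ge0$. In both cases $n_a=2/\Delta^2$ is valid. ∎

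#### A.1.2 Proof of Theorem 2

Let $\Delta^2=2/T$.

(a) Fix any $\rho\ge\Delta$ and put $R=\rho\sqrt{d+1}$. Let $f_1,\dots,f_d\in e_1^\perp$ be the vertices of a regular simplex centered at $0$ with inradius $1$. For $d=1$ take $f_1=0$. Define $\boldsymbol\lambda$ to consist of:

- $d+1$ *frame* arms, with means $-Re_1,Rf_1,\dots,Rf_d$;
- $K'=K-d-1$ other arms, with arbitrary means $z_a\in e_1^\perp$ of norm at most $\rho$.

For a non-frame arm $a$, let $\boldsymbol\mu^a$ be obtained by replacing $z_a$ with $z_a+\Delta e_1$.

We first bound $T^*(\boldsymbol\mu^a)$. Write $u=u_1e_1+u'$ with $u'\perp e_1$. Then
$$\Delta^2(u_1)_+^2\le2\langle u,z_a+\Delta e_1\rangle_+^2+2\rho^2\|u'\|^2 .$$
Give weight $4/\Delta^2$ to arm $a$ and weight $6/((d+1)\Delta^2)$ to each frame arm. This design satisfies
$$F_n(u)^2\ge\frac4{\Delta^2}\langle u,z_a+\Delta e_1\rangle_+^2+\frac{6\rho^2}{\Delta^2}\big(\|u'\|^2+(-u_1)_+^2\big)\ge2\|u\|^2. \tag{1}$$
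So $\boldsymbol\mu^a$ is feasible and $T^*\le10/\Delta^2=5T$. Taking $u=e_1$ in (F) gives $T^*\ge T$.

Let $t=\lfloor K'/(4\Delta^2)\rfloor$, and let $E$ be the event that the strategy answers "feasible" within $t$ pulls. Translating $\boldsymbol\lambda$ by an arbitrarily small positive multiple of $-e_1$ makes it infeasible. The law of the first $t$ rounds is continuous in total variation as a function of the means, so $\mathbb P_{\boldsymbol\lambda}(E)\le\delta$.

Under $\boldsymbol\lambda$, some non-frame arm $a$ receives at most $t/K'$ of the first $t$ pulls in expectation. The relative entropy from $\boldsymbol\lambda$ to $\boldsymbol\mu^a$ over these rounds is then at most $1/8$. Pinsker's inequality gives $\mathbb P_{\boldsymbol\mu^a}(E)\le\delta+1/4$. Hence $\mathbb P_{\boldsymbol\mu^a}(\tau\le t)\le2\delta+1/4<1/2$, and
$$\mathbb E_{\boldsymbol\mu^a}[\tau]\ge(t+1)/2\ge K'T/16\ge K'T^*/80 .$$

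(b) Let $\theta\in e_1^\perp$ have $d-1$ independent coordinates, each uniform on $\{\pm(d-1)^{-1/2}\}$. Define $\boldsymbol\mu^\theta$ by $\mu_1=\Delta\theta$ and $\mu_a=\sqrt K\Delta e_1$ for $a\ge2$. This instance is infeasible and has nonnegative inner products. So $T^*=\sum_a2/\|\mu_a\|^2\in[T,2T]$. Let $\boldsymbol\lambda$ be the feasible instance obtained by setting the first mean to $0$.

Let $t=\lfloor\sqrt{(d-1)L}/\Delta^2\rfloor$, and let $E$ be the event that the strategy answers "infeasible" within $t$ pulls. This event is determined by the first $t$ samples of each arm and the strategy's internal randomness. Let $\Lambda$ be the likelihood ratio of these data under the mixture over $\theta$, relative to $\boldsymbol\lambda$. With $\theta'$ an independent copy of $\theta$,
$$\mathbb E_{\boldsymbol\lambda}[\Lambda^2]=\mathbb E\,e^{t\Delta^2\langle\theta,\theta'\rangle}=\cosh\Big(\frac{t\Delta^2}{d-1}\Big)^{d-1}\le\exp\Big(\frac{t^2\Delta^4}{2(d-1)}\Big)\le\delta^{-1/2}.$$
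Since $\mathbb P_{\boldsymbol\lambda}(E)\le\delta$, Cauchy–Schwarz bounds the mixture probability of $E$ by $\delta^{1/4}$. So for some $\theta$ we have $\mathbb P_{\boldsymbol\mu^\theta}(\tau\le t)\le\delta^{1/4}+\delta<1/2$. For this $\theta$,
$$\mathbb E[\tau]\ge(t+1)/2\ge\sqrt{(d-1)L}\,T^*/8.\qquad∎$$

### A.2 Proofs for the algorithm

#### A.2.1 A uniform concentration bound

We use two standard facts. First, a sub-Gaussian vector $g\in\mathbb R^s$ satisfies [20]
$$\mathbb P\big(\|g\|>\sqrt s+\sqrt{2x}\big)\le e^{-x}. \tag{2}$$
Second, the unit sphere of $\mathbb R^d$ has a $\frac12$-net with at most $5^d$ points. The maximum of a seminorm on the sphere is at most twice its maximum on such a net.

For a stream of samples from arm $a$, let $g_a=\sqrt{N_a}(\hat\mu_a-\mu_a)$, where $\hat\mu_a$ is the mean of the first $N_a$ samples. For fixed counts, the $g_a$ are independent and sub-Gaussian. Let $G_A$ be the matrix with columns $g_a$, $a\in A$.

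**Lemma 9.** *Suppose each count $N_a$ ranges over a fixed set of at most $B$ values. With probability at least $1-\zeta$, the following hold simultaneously for all choices of the counts:*
$$\sum_a\theta_a\langle u,g_a\rangle^2\le h\Big(\sum_a\theta_a+d\max_a\theta_a\Big)\quad\text{for all }\theta\in\mathbb R_+^K\text{ and }\|u\|=1, \tag{3}$$
$$\|(\hat M-M)p\|^2\le3dh\sum_a\frac{p_a^2}{N_a}\quad\text{for all }p\in\mathcal P. \tag{4}$$

*Proof.* Fix a set $A$ of size $s\ge1$ and the counts on $A$. For each unit vector $u$, the vector $G_A^\top u$ is sub-Gaussian. By (2) and a union bound over the net, with probability at least $1-e^{-x}$,
$$\|G_A\|^2\le4\big(\sqrt s+\sqrt{2(x+d\ln5)}\big)^2\le8s+16x+26d. \tag{5}$$
Take $x=s\ln(2KB/\zeta)\le6s\ln(ZB)$. There are at most $(KB)^s$ choices of the set and its counts, so the total failure probability is at most $\sum_{s\ge1}(\zeta/2)^s\le\zeta$. Outside this event, $\|G_A\|^2\le h(|A|+d)$ for all $A$ and all counts.

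To obtain (3), apply this bound to $A=\{a:\theta_a>t\}$ and integrate over $0\le t<\max_a\theta_a$. To obtain (4), write $(\hat M-M)p=\sum_a(p_a/\sqrt{N_a})g_a$. Take $A$ to be the support of $p$, and use $2d+1\le3d$. ∎

We will also use the following consequence of the triangle inequality and of $|x_+-y_+|\le|x-y|$:
$$|\hat F_n(u)-F_n(u)|^2\le\sum_a\frac{n_a}{N_a}\langle u,g_a\rangle^2. \tag{6}$$

#### A.2.2 Proof of Lemma 3

Condition on the past, so that the counts $N_a=\lceil\beta n_a\rceil$ are fixed. Since $\varepsilon\le1/10$ and $h\ge76j$,
$$2\beta(1-\varepsilon)^2\ge2(1+\varepsilon)L+\frac{3\kappa h}{\varepsilon^2}>2(1+\varepsilon)(L+j)+\Big(1+\frac1\varepsilon\Big)\kappa\ge\big(\sqrt\kappa+\sqrt{2(L+j)}\big)^2. \tag{7}$$

Suppose "feasible" is proposed wrongly. Fix a unit vector $u$ with $\langle u,\mu_a\rangle\le0$ for all $a$, so that $F_n(u)=0$. By (6), acceptance forces the sub-Gaussian vector $(\langle u,g_a\rangle)_a\in\mathbb R^K$ to have norm at least $(1-\varepsilon)\sqrt{2\beta}$.

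Suppose "infeasible" is proposed wrongly. Fix a nonzero $p\in\mathcal P$ with $Mp=0$. Since $\sum_ap_a^2/N_a\le D_n(p)^2/(2\beta)$, the vector $\sqrt{2\beta}\,\hat Mp/D_n(p)\in\mathbb R^d$ is sub-Gaussian. Acceptance forces its norm to be at least $(1-\varepsilon)\sqrt{2\beta}$.

In both cases, (2) and (7) bound the probability of acceptance by $e^{-L-j}=\delta e^{-j}$.

Now suppose the answer is right and the design is valid. Work on the event of Lemma 9. In the feasible case $K>d$, so (3) and (6) give
$$|\hat F_n(u)-F_n(u)|^2\le h(K+d)/\beta\le\varepsilon^2$$
for all unit vectors $u$. In the infeasible case, (4) gives
$$\|(\hat M-M)p\|^2\le 3dh\,D_n(p)^2/(2\beta)\le\varepsilon^2D_n(p)^2$$
for all $p\in\mathcal P$. Together with (F) or (I), these bounds imply acceptance. ∎

#### A.2.3 Proof of Lemma 4

**Step 1: the shared samples.** The budget keeps every count at most $B$. On the event of Lemma 9, inequalities (3) and (6) give, in every round,
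$$\sup_{\|u\|=1}|\hat F_w(u)-F_w(u)|^2\le h\Big(\sum_a\frac{w_a}{N_a}+d\max_a\frac{w_a}{N_a}\Big)\le\frac{\eta^2}2+\frac{\eta^2}2=\eta^2. \tag{8}$$

**Step 2: the private batches.** We claim that, with probability at least $1-\zeta$, the direction $u$ of every round satisfies
$$|\langle u,y_a-\mu_a\rangle|\le\eta\quad\text{for all }a. \tag{9}$$

Generate all samples in advance. There is one shared stream for each arm. There is also one independent private batch for each triple consisting of a race, an arm $a$ and a level $i=\lfloor x_a\rfloor$.

Fix a triple. Consider the modified run in which the mean of this one batch is replaced by the zero vector. In that run, arm $a$ has speed zero once it reaches level $i$ in the given race. The directions chosen in the modified run are independent of the batch.

The two runs are identical until the batch is first used. After that, consider a round in which arm $a$ does not reach $i+1$ in the real run. The duration of this round is determined by the other arms. So the other positions, the weights and the shared samples remain the same in both runs. It follows that the two runs choose the same direction in every round in which the batch is used, including the last such round.

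Each of the first $B$ directions of this race in the modified run is independent of the batch. It therefore violates (9) for this batch with probability at most $2e^{-h/2}$. Within the budget there are at most $B$ races, at most $B$ levels per arm, and at most $B$ rounds per race. The total failure probability is at most $2KB^3e^{-h/2}\le\zeta$, which proves the claim.

Assume (8) and (9) from now on.

**Step 3: the value of a race.** For a probability vector $w$, put $v(w)=\min_{\|u\|=1}F_w(u)$. Let $w^*$ maximize $v$, and let $v^*=v(w^*)$. By Theorem 1, $v^*=\sqrt{2/T^*}$ on feasible instances. We claim that every completed race returns
$$\hat v\ge(1-\varepsilon)v^*-3\eta. \tag{10}$$

This is trivial if $v^*\le\eta$, so assume $v^*>\eta$. In each round, (8) and (9) give
$$\Big(\sum_aw_a^*s_a\Big)^{1/2}\ge v^*-\eta,\qquad \Big(\sum_aw_as_a\Big)^{1/2}\le F_w(u)+\eta\le\hat v+2\eta.$$
The first inequality shows that the speeds never all vanish. So the race ends with $\max_ax_a=m$. Let $\Theta$ be the total time for which the positions grow. Then
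$$m\ge\sum_aw_a^*x_a\ge\Theta(v^*-\eta)^2. \tag{11}$$

Next let $\Phi=\ln\sum_ae^{\varepsilon x_a}$. Since $e^{\varepsilon x_a-\Phi}\le e^\varepsilon w_a$, the function $\Phi$ grows at rate at most $\varepsilon e^\varepsilon(\hat v+2\eta)^2$. It starts at $\ln K\le\varepsilon^2m$ and ends at $\varepsilon m$ or more. Hence
$$(1-\varepsilon)m\le e^\varepsilon\Theta(\hat v+2\eta)^2.$$
Combining this with (11) and $e^{-\varepsilon}\ge1-\varepsilon$ gives $\hat v+2\eta\ge(1-\varepsilon)(v^*-\eta)$. This proves (10).

**Step 4: the cost of a race.** The private batches use at most $K(m+1)\lceil h/\eta^2\rceil$ samples.

For the shared samples, let $W=\sum_ae^{\varepsilon\lfloor x_a\rfloor}$. The unnormalized weights never decrease. So when $W$ changes to $W'$, the normalized weights satisfy
$$\sum_a(w_a'-w_a)_+\le\frac{W'-W}{W'}\le\ln\frac{W'}W.$$
The quantity $W$ starts at $K$ and never exceeds $Ke^{\varepsilon m}$. Therefore
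$$\sum_a\max_{\text{rounds}}w_a\le1+\varepsilon m.$$
The race thus draws at most $K+2h\big(K+d(1+\varepsilon m)\big)/\eta^2$ shared samples. If $K>d$, its total cost is $O(Kmh/\eta^2)$.

**Step 5: conclusion.** If the pilot makes a proposal, then $\eta\le\varepsilon\hat v$. By (8), $v(w)\ge(1-\varepsilon)\hat v$, so the proposed design satisfies (F). By (10), $(1+3\varepsilon)\hat v\ge(1-\varepsilon)v^*$. Hence
$$|n|\le\frac{(1+3\varepsilon)^2}{(1-\varepsilon)^4}\,T^*,$$
which proves (i).

Under the hypothesis of (ii), we have $T^*<\infty$ and $K>d$. Once $\eta\le\varepsilon v^*/2$, inequality (10) gives $\hat v\ge v^*/2\ge\eta/\varepsilon$. So the pilot needs only races with $\eta^{-2}\le\max(1,8T^*/\varepsilon^2)$. Their cost bounds form a geometric series with sum $O(Kmh(1+T^*/\varepsilon^2))$. Since $m=O(h/\varepsilon^2)$, this fits within the stated budget when $C_0$ is large enough. ∎

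#### A.2.4 Proof of Lemma 5

Work on the event of Lemma 9, and write $q_r(p)=\|Mp\|+r\|p\|$. All inequalities between functions of $p$ below hold on $\mathcal P$.

We show by induction that $D_n\le q_r$ at the start of each round. Initially this holds because $D_n(p)=r\|p\|$. After step 1, inequality (4) gives
$$\|(\hat M-M)p\|\le\frac\varepsilon2D_n(p)\le\frac\varepsilon2q_r(p)\le\varepsilon q_{r/2}(p).$$
So, after $r$ has been halved,
$$(1-\varepsilon)q_r(p)\le\|\hat Mp\|+r\|p\|\le(1+\varepsilon)q_r(p). \tag{12}$$
The right-hand inequality shows that the new design again satisfies $D_n\le q_r$.

Suppose $\boldsymbol\mu$ is infeasible, and let $n^*$ be an optimal design. Then $D_{n^*}\le q_0\le q_r$. By the left-hand inequality of (12), the design $(\frac{1+\varepsilon}{1-\varepsilon})^2n^*$ satisfies the constraints of step 3. So every design computed there has
$$|n|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2T^*\le\frac32T^*. \tag{13}$$

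Now suppose the pilot makes a proposal, on any instance. Then
$$D_n(p)^2\ge2\|p\|^2/|n|\ge r^2\|p\|^2/\varepsilon^2.$$
Together with $D_n\le q_r$, this gives $(1-\varepsilon)D_n(p)\le\|Mp\|$. So $n/(1-\varepsilon)^2$ satisfies (I). In particular $\boldsymbol\mu$ is infeasible and (13) applies, which proves (i).

For (ii), the first round draws one sample from each arm. By (13), every later round requests at most $K+9dhT^*/\varepsilon^2$ samples, and the pilot makes a proposal once $r^2\le\varepsilon^2/T^*$. This takes $O(\ln(dh(2+T^*)/\varepsilon))$ rounds, which is $O(h)$ because $B\ge T^*$. The total request is $O(\varepsilon^{-2}h^2(dT^*+K))$. ∎

#### A.2.5 Proof of Theorem 6

Each stage contains at most one test. By Lemma 3, the error probability is at most $\delta\sum_{j\ge1}e^{-j}<\delta$ on every instance.

Write $B_j,\zeta_j,h_j$ for the parameters of stage $j$. Call a stage *good* if the conclusions of Lemmas 4 and 5 hold and its test, if there is one, accepts. Conditionally on being reached, stage $j$ is good with probability at least $1-4\zeta_j$, by Lemmas 3–5.

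Let $j^*$ be the first index with
$$B_j\ge C_0\varepsilon^{-4}h_j^2(\kappa T^*+K).$$
The function $B/\ln^2(ZB)$ is increasing for $B\ge1$, so this inequality holds for all $j\ge j^*$. Also
$$h_{j^*}=O(\ell),\qquad B_{j^*}=O\big(\varepsilon^{-4}\ell^2(\kappa T^*+K)\big).$$
In a good stage $j\ge j^*$, the appropriate pilot makes a proposal of total at most $(1+C_0\varepsilon)T^*\le B_j$, and the algorithm stops. So a stage $j>j^*$ is reached with probability at most $4\zeta_{j-1}=64\zeta_j$.

We split the samples into three groups.

*Pilots.* Their expected cost is at most
$$\sum_{j\le j^*}2B_j+\sum_{j>j^*}128\,\zeta_jB_j=O(B_{j^*}).$$

*Tests in good stages $j\le j^*$.* There is at most one such test, because it ends the algorithm. Its proposal has the right answer, so its cost is at most
$$K+\big((1+4\varepsilon)L+2\kappa h_{j^*}/\varepsilon^2\big)(1+C_0\varepsilon)T^*.$$

*All other tests.* Such a test occurs in stage $j$ with probability at most $64\zeta_j$. Since $|n|\le B_j$, it costs at most $K+\beta B_j=O(Z^3h_jB_j)$. The expected cost of these tests is therefore
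$$\sum_{j\ge1}O\Big(\frac{\ln(ZB_j)}{ZB_j^3}\Big)=O(1).$$

Adding the three contributions proves the stated bound.

For fixed $\boldsymbol\mu$ and $\varepsilon=\min(1/10,L^{-1/5})$, the bound exceeds $T^*L$ by at most a constant multiple of $L^{4/5}\ln^2L$, with the constant depending on $\boldsymbol\mu$. Since $\mathrm{kl}(\delta,1-\delta)\sim L$, Theorem 1 gives the matching lower limit. ∎

### A.3 Proofs for the extensions

#### A.3.1 Proof of Theorem 7

*Upper bound.* Let $b$ be the largest integer with $b\le d$ and $d(d+1)5^b+1\le s$. Since $s\ge8d^3$, we have $b\ge1$. If $b<d$, then $s\le2d^25^{b+1}\le s^{2/3}5^{b+1}$, so $b\ge c\ln s$. In either case $k=\lceil d/b\rceil=O(1+d/\ln s)$.

Split the coordinates into $k$ blocks of size at most $b$. Let $Y$ be the union of $\frac12$-nets of the unit spheres of the blocks. Then $|Y|\le d\,5^b$ and
$$\max_{y\in Y}\langle u,y\rangle\ge\frac{\|u\|}{2\sqrt k}\qquad\text{for all }u.$$

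Let $n$ be an optimal design. By Cauchy–Schwarz, $F_n$ is the support function of the compact convex set
$$S_n=\Big\{\sum_an_a\theta_a\mu_a:\ \theta\ge0,\ \sum_an_a\theta_a^2\le1\Big\}.$$
By (F), $S_n$ contains the ball of radius $\sqrt2$. So for each $y\in Y$ there is $\theta^y\ge0$ with
$$\sum_an_a\theta^y_a\mu_a=\sqrt2\,y,\qquad\sum_an_a(\theta_a^y)^2\le1.$$

Hold the $\theta^y$ fixed. The left-hand sides above, together with $|n|$, are $|Y|(d+1)+1\le s$ scalar linear functions of $n$. By the conic form of Carathéodory's theorem, some $n'\ge0$ with at most $s$ nonzero entries gives all of them the same values.

Then $\sqrt2\,Y\subset S_{n'}$, so $F_{n'}(u)\ge\sqrt2/(2\sqrt k)$ for all unit vectors $u$. Hence $4kn'$ is valid, and $T_s^*\le4kT^*$.

*Lower bound.* Let $Y$ be a $\frac12$-net of the unit sphere of $e_1^\perp$, and let $K=|Y|+1$. Take the means $-e_1$ and $\sqrt K(e_1+y)$ for $y\in Y$. For $u=u_1e_1+u'$ with $u'\perp e_1$,
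$$(-u_1)_++\max_{y\in Y}\langle u,e_1+y\rangle_+\ge(-u_1)_++\Big(u_1+\frac{\|u'\|}2\Big)_+\ge\max\Big(|u_1|,\frac{\|u'\|}2\Big)\ge\frac{\|u\|}{\sqrt5}.$$
So the design with weight $20$ on $-e_1$ and weight $20/K$ on every other arm satisfies (F). Thus $T^*\le40$.

Now take a valid design with at most $s$ nonzero entries, and let $\rho^2=2\ln(2s)/(d-1)$. Draw $u'\in e_1^\perp$ with independent uniform coordinates $\pm(d-1)^{-1/2}$. Hoeffding's inequality gives $\mathbb P(\langle u',y\rangle>\rho)\le1/(2s)$ for each $y\in Y$. So some such $u'$ has $\langle u',y\rangle\le\rho$ for every $y$ used by the design.

Put $u=u'-\rho e_1$, so that $\|u\|\ge1$. Among the arms used, only $-e_1$ can have a positive inner product with $u$, and that product is $\rho$. By (F), its weight is at least $2/\rho^2$. Hence
$$\frac{T_s^*}{T^*}\ge\frac{d-1}{40\ln(2s)}.$$
The ratio is also at least $1$, which completes the proof. ∎

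#### A.3.2 Proof of Proposition 8

In the proof of Theorem 2(a), take $z_a=\rho z_a'$, where the $z_a'$ are distinct points in the unit ball of $e_1^\perp$. This is possible because $d\ge2$. All pairwise distances between the means of $\boldsymbol\mu^a$ tend to infinity with $\rho$. Choose $\rho$ so large that, for every $a$, one sample from each arm identifies the ordering of $\boldsymbol\mu^a$ with probability at least $0.9$.

Let $\boldsymbol\mu^a$ be the instance selected in that proof. The tailored strategy makes attempts $j=1,2,\dots$. In attempt $j$ it pulls every arm once and guesses the ordering. It then applies the test for "feasible" from Section 5.1, with $\varepsilon=1/10$, the design in (1), and $\beta=C(L+d+j)$.

This design uses $d+2$ arms. For $C$ large enough, the proof of Lemma 3 with $d+2$ in place of $K$ bounds the probability of a wrong acceptance by $\delta e^{-j}/2$, on any instance. So the strategy is $(\delta/2)$-correct.

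On a reordering of $\boldsymbol\mu^a$, suppose the guess is right. Then (6), together with (5) for $s=d+2$ and $x=\ln10$, shows that the test accepts with probability at least $0.9$. Each attempt therefore succeeds with probability at least $0.8$.

Attempt $j$ costs at most $2K+5\beta T$ samples. Since $K\le T\le T^*$, the expected total is $O((L+d)T^*)$.

Finally, alternate pulls between this strategy and Race-CHM run at level $\delta/2$. The combined strategy is $\delta$-correct, stops on every instance with $T^*<\infty$, and costs at most twice as much. ∎
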